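\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}

\title{\textbf{Coarse Revenue Guarantees without a Mediator}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent \citet{Zhang} shows that coarse rationality lowers the revenue guarantee of the common-value first-price auction by a term of order $\log N/N$, where $N$ is the number of bidders. I ask how much of this loss remains when each bidder bids on their own signal and shared randomness, and measures regret against rules that use that signal. The prior consists of a density on $[0,1]$, bounded above and away from zero, and finitely many atoms at positive values. If regret is measured against the best bidding policy, the whole loss remains, up to $O(1/N)$. If it is measured signal by signal, the coefficient of $\log N/N$ is exactly half the limiting rent that winners earn at the atoms. Without atoms, the guarantee is then within $O(1/N)$ of the Bayesian guarantee of \citet{BBM}, and an example shows that this order cannot be improved in general.
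\end{abstract}

\section{Introduction}

How much revenue can a seller count on when the buyers' information is unknown? For the first-price auction with Bayesian bidders, the answer is the \textbf{revenue guarantee} $RG_N$ of \citet{BBM}. For bidders who only ensure that no fixed bid would have done better, it is the \textbf{coarse revenue guarantee} $CRG_N$ of \citet{Zhang}. With common values and a continuous positive density, both tend to the same limit $R_\infty$, and \citeauthor{Zhang} shows that
\[
RG_N-CRG_N\sim B\,\frac{\log N}{2N},
\]
where $B=\E[v]-R_\infty$ is the rent that winners keep in the limit.

In the worst case behind this formula, every bid is the same function of the value. Bidders can carry this out on their own only if they see enough to compute that bid. A bidder who saw that much, and compared their payoff with rules using the same input, would learn to bid slightly more. The worst case therefore needs either a mediator who knows more than the bidders, or bidders who use information to bid and ignore it when measuring regret.

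Contextual learning algorithms fit neither description, and \citeauthor{Zhang} leaves their guarantee open. I study it when each bid depends on the bidder's own signal and on randomness that is independent of the current value and signals. This is the situation in a repeated auction with independent draws. There are two usual ways to measure regret. A bidder may compare their total payoff with that of the best map from signals to bids, or may make a separate comparison at each signal. Minimizing revenue over information structures and equilibria gives the \textbf{policy revenue guarantee} $PRG_N$ in the first case and the \textbf{signalwise revenue guarantee} $SRG_N$ in the second. I determine both up to $O(1/N)$, for priors that consist of a density on $[0,1]$, bounded above and away from zero, and finitely many atoms at positive values.

\paragraph{A better lower bound}
Let $A$ be the part of the rent $B$ that is earned when the value is an atom of the prior. Theorem \ref{thm:lower} shows that under signalwise regret the coefficient $B$ can be replaced by $A$. For the atomless priors of \citeauthor{Zhang}'s main analysis, the logarithm disappears. The loss requires rent to be spread thinly across many bidders. A bidder who is content with a thin rent must be poorly informed, and a poorly informed bidder can seldom name the right price for a continuously distributed value.

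\paragraph{Atoms}
At an atom, a whole interval of prices is right. Theorem \ref{thm:atoms} constructs an equilibrium in which uninformed bidders collect the rent at the atoms by taking turns. It matches the lower bound, so
\[
SRG_N=R_\infty-A\,\frac{\log N}{2N}+O(1/N).
\]

\paragraph{Policy regret}
Under policy regret, a bidder may offset regret at one signal with negative regret at another. Theorem \ref{thm:policy} uses rare decoy signals to create that negative regret, and shows that $PRG_N=CRG_N+O(1/N)$. Thus, for atomless priors, the logarithmic loss depends entirely on which of the two benchmarks the algorithms use.

\paragraph{The error terms}
Neither approximation is an identity. Without atoms, $CRG_N<PRG_N$ at every $N$ (Proposition \ref{prop:strict}). For some continuous positive densities, $RG_N-SRG_N$ is of exact order $1/N$ (Proposition \ref{prop:example}).

Section \ref{sec:lit} reviews earlier work and Section \ref{sec:model} sets up the model. Section \ref{sec:lower} gives the lower bounds, Section \ref{sec:upper} gives the constructions, and Section \ref{sec:conclusion} concludes. The proofs are in the Appendix.

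\section{Related Literature}\label{sec:lit}

The paper draws on three lines of work. The first concerns revenue guarantees. The closest paper is \citet{Zhang}, whose bidding rule I perturb in the two main constructions. A footnote there observes that signal-dependent deviations leave the coarse guarantee unchanged. The argument uses a mediator who sees all signals, and the results below show that it fails without one. The Bayesian benchmark and the use of upward deviations are due to \citet{BBM}. \citet{FLN} study coarse equilibria under complete information, and I borrow their bid distribution in Proposition \ref{prop:example}.

The second concerns learning in Bayesian games. Neither of my equilibrium notions is new. Signalwise equilibrium is the agent-normal-form coarse correlated equilibrium of \citet{HST}, who build on \citet{Forges} and stress that learning imposes a conditional independence restriction on actions. Policy equilibrium is its strategic-form counterpart. \citet{Fujii23,Fujii25} compares these notions with mediated ones and studies their welfare guarantees. \citet{AB} ask when the agent-normal-form equilibrium of an auction is unique under symmetric independent private values. I know of no earlier work that computes worst-case revenue over common-value information structures for either notion.

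The third concerns collusion and asymmetric information. Bid rotation is a familiar collusive device \citep{MM}. An informed bidder who bids a conditional mean against randomizing rivals appears in \citet{EMW}, and the informed bidders in my constructions are modeled on theirs.

\section{Model}\label{sec:model}

\subsection{Setup}

One good is sold to $N\ge2$ buyers with a common value $v\in[0,1]$. The prior $\mu$ has cdf $F$ and mean $m$. Buyer $i$ bids $a_i\in[0,1]$, the highest bid wins, and ties are broken uniformly. If $\alpha_i(a)$ is the probability that $i$ wins, the payoff is $u_i(v,a)=\alpha_i(a)(v-a_i)$. The price is $W=\max_ia_i$ and revenue is $R=\E[W]$.

\begin{assumption}\label{ass}
The prior is the sum of a measure whose density lies between two positive constants on $[0,1]$ and a measure on a finite, possibly empty, set of atoms $\cA\subset(0,1]$.
\end{assumption}

The constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\mu$ and may change from line to line. Let $V$ be the quantile function of $\mu$, and define
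\[
\Phi(q)=\int_0^qV(u)\,du,\qquad g(q)=\frac{\Phi(q)}{q},\qquad d(q)=V(q)-g(q).
\]
In the limiting worst case, the price at quantile $q$ is $g(q)$ and the winner's rent is $d(q)$. Set
\[
R_\infty=\int_0^1g,\qquad B=\int_0^1d=m-R_\infty,\qquad A=\int_0^1d(q)\one\{V(q)\in\cA\}\,dq .
\]
Explicitly, $A=\sum_{z\in\cA}\E[(z-v)^+]\log\big(F(z)/F(z-)\big)$. Under Assumption \ref{ass}, $0\le A<B$, and $A=0$ exactly when there are no atoms.

\subsection{Decentralized Play and Two Notions of Regret}

A \emph{decentralized play} consists of signals $s_1,\dots,s_N$, jointly distributed with $v$ in any way, a \emph{seed} $\omega$ independent of $(v,s)$, and bids $a_i=\beta_i(s_i,\omega)$. All spaces are standard Borel and all maps are measurable. In particular,
\begin{equation}\label{eq:ci}
\text{$a_i$ and $v$ are independent conditional on $s_i$.}
\end{equation}
Let $D_i=\sup_x\E[u_i(v,x,a_{-i})\mid s_i]$ be the best payoff from a bid that depends only on the signal.

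\begin{definition}[Policy equilibrium]
A decentralized play is a \emph{policy equilibrium} if $\E[D_i]\le\E[u_i]$ for every $i$.
\end{definition}

\begin{definition}[Signalwise equilibrium]
The \emph{signalwise regret} of a decentralized play is
\[
\varepsilon=\frac1N\sum_i\E\big[(D_i-\E[u_i\mid s_i])^+\big].
\]
The play is a \emph{signalwise equilibrium} if $\varepsilon=0$.
\end{definition}

Let $PRG_N$ and $SRG_N$ be the infima of revenue over the two classes. The guarantee $CRG_N$ is the infimum over all laws of $(v,a)$ with $v\sim\mu$ at which no constant bid is a profitable deviation. The guarantee $RG_N$ is the infimum over all information structures and Bayes Nash equilibria. The classes are nested, so
\[
CRG_N\le PRG_N\le SRG_N\le RG_N .
\]

To connect the definitions with learning, repeat the auction $T$ times with i.i.d.\ draws of $(v,s)$. Let each bid depend on the buyer's current signal, the past, and random coins. Take $\omega$ to consist of a uniformly chosen round, the history before it, and the coins. The average round is then a decentralized play. With finitely many signals, $\varepsilon\to0$ as $T\to\infty$ if every buyer has sublinear expected regret on the rounds with each given signal. Sublinear regret against the best policy, the benchmark of \citet{ACFS}, gives only the policy constraint in the limit. Conversely, repeating an equilibrium with fresh shared seeds produces no expected regret of the corresponding kind. I do not claim that any particular algorithm converges to the equilibria constructed below.

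Condition \eqref{eq:ci} restricts each bid separately. It says less about the price than one might expect.

\begin{example}[An informative price from uninformed bidders]\label{ex}
Let $v\in\{0,1\}$. When $v=1$, the signals are a random permutation of $1,\dots,N$. When $v=0$, they all equal one uniformly drawn number. The seed is uniform on $\{1,\dots,N\}$, and buyer $i$ bids $b>0$ if $s_i=\omega$ and zero otherwise. Each signal is independent of $v$. Yet the price is $b$ with probability one when $v=1$, and with probability $1/N$ when $v=0$.
\end{example}

\subsection{The Benchmarks}

For every non-degenerate prior, \citet[Theorems 1 and 6]{Zhang} proves that
\begin{equation}\label{eq:zhang}
CRG_N=m-NK^*=\mathcal R(K^*),\qquad \mathcal R(K)=\int_0^1\frac{(\Phi(q)-K)^+}{q}\,dq,
\end{equation}
where $K^*\in(0,m)$ is the unique solution of the second equality. For atomless priors, the formula of \citet{BBM} becomes, after a change in the order of integration,
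\begin{equation}\label{eq:bbm}
RG_N=(N-1)\int_0^1V(q)\big(q^{-1/N}-1\big)\,dq .
\end{equation}
The next lemma restates Proposition 3 of \citet{Zhang} with the error term and the class of priors that I need.

\begin{lemma}[Benchmarks]\label{lem:bench}
Under Assumption \ref{ass}, $RG_N=R_\infty+O(1/N)$ and $CRG_N=R_\infty-B\log N/(2N)+O(1/N)$.
\end{lemma}

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}[Signalwise regret]\label{thm:lower}
Under Assumption \ref{ass}, there is a constant $C$ such that, for every $N\ge2$, every decentralized play with signalwise regret $\varepsilon\le1/N$ has revenue
\[
R\ \ge\ R_\infty-\Big(\frac AN+\varepsilon\Big)\frac{\log N}{2}-\frac CN .
\]
In particular, if there are no atoms, then $0\le RG_N-SRG_N=O(1/N)$.
\end{theorem}

Appendix \ref{app:lower} gives the proof. It uses decentralization only through \eqref{eq:ci}, and the constant does not depend on the number of signals.

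Call a buyer together with a signal a \emph{type}. If a type has rent $K$, each unit of that rent can support a revenue loss of about $\min\{\log(1/K),\frac12\log N\}$. A logarithmic loss therefore requires that types with very small rents often win. The proof also tracks a nonnegative \emph{slack}, which is added to revenue. Slack arises when prices fail to track the value or when deviation constraints fail to bind.

A type with small rent and small slack is nearly indifferent among all bids below $m$. This indifference is a differential equation, and it forces the type's posterior to be nearly proportional to the prior. By \eqref{eq:ci}, the type's bid is then a guess. Away from the atoms, the guess is much more likely to be far too high than to be accurate. A bid that is far too high raises the price, and the resulting slack outweighs the loss supported by the occasional accurate win.

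Theorem \ref{thm:lower} is informative in large markets. The next result, also proved in Appendix \ref{app:lower}, holds at every market size and under the weaker notion of regret.

\begin{proposition}[Strict improvement]\label{prop:strict}
If Assumption \ref{ass} holds and there are no atoms, then $CRG_N<PRG_N$ for every $N\ge2$.
\end{proposition}

\section{Matching Constructions}\label{sec:upper}

The three results of this section are proved in Appendix \ref{app:upper}. Each constructs an exact equilibrium for all large $N$.

\subsection{Rotation at the Atoms}

\begin{theorem}[The signalwise guarantee]\label{thm:atoms}
Under Assumption \ref{ass},
\[
SRG_N=R_\infty-A\,\frac{\log N}{2N}+O(1/N).
\]
\end{theorem}

The construction runs many copies of Example \ref{ex}, one for each band of prices. When the value is an atom, the uninformed buyers take turns bidding in the corresponding band, and each earns about $A/N$. At other values, apart from the lowest ones, a single informed buyer wins. The uninformed buyers then take turns submitting the losing bids that stop the winner from bidding less. Bands that ought to be silent are occasionally entered by everyone at once, but this raises revenue by only $O(1/N)$.

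\subsection{Decoys and Policy Regret}

\begin{theorem}[The policy guarantee]\label{thm:policy}
Under Assumption \ref{ass}, $PRG_N=CRG_N+O(1/N)$.
\end{theorem}

Here four randomly chosen buyers are told the price and bid it two at a time. With probability $O(1/N)$, every buyer instead receives the same message as a \emph{decoy}, in a state where the value is below that price. An obedient buyer wins a decoy with probability $1/N$ and hardly notices it. A buyer who always bids the announced price or more wins at least half of the decoys and loses money overall. Informed buyers thus earn a rent that no policy can reproduce, which offsets their regret in the rounds when they are uninformed. Table \ref{tab} collects the results.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
Guarantee & $CRG_N$ & $PRG_N$ & $SRG_N$ & $RG_N$\\
\midrule
Coefficient $\kappa$ & $B$ & $B$ & $A$ & $0$\\
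\bottomrule
\end{tabular}
\caption{Under Assumption \ref{ass}, each guarantee is $R_\infty-\kappa\log N/(2N)+O(1/N)$.}\label{tab}
\end{table}

\subsection{The Remaining Gap}

One might hope that, without atoms, signalwise learners deliver the Bayesian guarantee up to $o(1/N)$. This is false in general.

\begin{proposition}[The order $1/N$ is tight]\label{prop:example}
There is a prior with a continuous positive density on $[0,1]$ for which $\liminf_{N\to\infty}N(RG_N-SRG_N)>0$.
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

For the priors studied here, the $\log N/N$ cost of coarseness survives the removal of the mediator when bidders compete with the best policy. When they control regret at each signal, only the part carried by the atoms survives. A seller with an atomless prior should therefore care how the bidders' algorithms measure regret.

I have not determined either guarantee exactly at a fixed $N$, or the coefficient of $1/N$. In particular, I do not know whether $RG_N-SRG_N$ is of exact order $1/N$ for the uniform prior. Serially dependent values, under which the history can act as a mediator, also lie outside the model.

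\appendix

\section{Proofs for Section \ref{sec:model}}

Let $U$ be uniform on $[0,1]$ with $v=V(U)$. Write $M_i=\max_{j\ne i}a_j$ and $J(y)=\E[(y-v)^+]$. Under Assumption \ref{ass}, $V$ is Lipschitz with $V(0)=0$ and $V(1)=1$, and
\begin{equation}\label{eq:orders}
F(y)\asymp y,\quad J(y)\asymp y^2,\quad V(q)\asymp q,\quad qd(q)=J(V(q)),\quad g'(q)=\frac{d(q)}q\asymp1 .
\end{equation}

\paragraph{A revenue identity.} For any joint law of $(v,W)$, define
\begin{align*}
Z_q&=d(q)\one\{W\le g(q)\}-(V(q)-v)^+,\\
\sigma_q&=(v-V(q))^+\one\{W\le g(q)\}+(V(q)-v)^+\one\{W>g(q)\}\ \ge0 .
\end{align*}
Checking the two cases gives
\begin{equation}\label{eq:Z}
Z_q=(v-g(q))\one\{W\le g(q)\}-\sigma_q .
\end{equation}
By \eqref{eq:orders}, $\E Z_q=d(q)\big(\Pr(W\le g(q))-q\big)$. Now $R_\infty=\int_0^1(1-q)g'(q)\,dq$ and $R=\int_0^1\Pr(W>g(q))g'(q)\,dq+\E(W-m)^+$. Hence
\begin{equation}\label{eq:identity}
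R_\infty-R=\int_0^1\E Z_q\,\frac{dq}q-\E(W-m)^+ .
\end{equation}

\begin{lemma}[Two informed buyers]\label{lem:two}
Suppose the prior has support $[0,\bar v]$, with $0<\bar v\le1$, and no atom at zero. Then some information structure has a Bayes Nash equilibrium with price $g(U)$ in which all but two buyers are uninformed and bid zero.
\end{lemma}

\begin{proof}
Let $U'$ be an independent uniform variable. Two buyers receive $U$ and $UU'$ in random order, and a buyer with signal $t$ bids $g(t)$. Up to normalization, that buyer puts mass one on $U=t$ and density $1/u$ on $U=u>t$. In the first case the rival's signal is uniform on $[0,t]$. The function $g$ is strictly increasing, with $g'=d/q$. A bid $g(r)$ with $r\le t$ earns $(rV(t)-\Phi(r))/t\le d(t)$, with equality at $r=t$. With $r>t$ it earns
\[
V(t)-g(r)+\int_t^r\frac{V(u)-g(r)}u\,du\ \le\ V(t)-g(r)+\int_t^rg'=d(t).
\]
An uninformed buyer earns $\Phi(r)-rg(r)=0$ from any bid $g(r)$. For every buyer, bids above $g(1)$ are worse than $g(1)$.
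\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bench}]
If $\Phi(q_K)=K$, then $q_K\asymp\sqrt K$, so
\begin{equation}\label{eq:Rexp}
\mathcal R(K)=R_\infty-\int_0^{q_K}g-K\log\frac1{q_K}=R_\infty-\frac K2\log\frac1K+O(K).
\end{equation}
By \eqref{eq:zhang}, $B\le NK^*\le m$. Then \eqref{eq:Rexp} gives $NK^*=B+O(\log N/N)$, and a second application gives the expansion of $CRG_N$.

Lemma \ref{lem:two} gives $RG_N\le R_\infty$. In a Bayes Nash equilibrium, let $\Delta(x)=\E[(v-x)\one\{W\le x\}]$. Sum the constraints against the upward deviations $a_i\mapsto\max\{a_i,x\}$. For all but countably many $x$, this gives
\[
N\Delta(x)\le\E[(v-W)\one\{W\le x\}]\le\Delta(x)+x .
\]
By \eqref{eq:Z} and \eqref{eq:identity}, $R_\infty-R\le\frac1{N-1}\int_0^1g(q)\,dq/q\le C/N$.
\end{proof}

\section{Proofs for Section \ref{sec:lower}}\label{app:lower}

\subsection*{Proof of Theorem \ref{thm:lower}}

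Draw a buyer $i$ uniformly and independently of the play, and let $\tau=(i,s_i)$ be the type. Write $\E_\tau$ and $\Pr_\tau$ for conditioning on $\tau$. Since $u_i^+=\alpha_i(v-W)^+$, every event $E$ determined by $(v,W)$ satisfies
\begin{equation}\label{eq:share}
\E[u_i^+\one_E]=\tfrac1N\E[(v-W)^+\one_E]\le\tfrac1N\Pr(E).
\end{equation}
Define the rent $K_\tau=\E_\tau u_i^++(D_i-\E_\tau u_i)^+$, so that $\E K_\tau\le2/N$.

For $x<1$, bids decreasing to $x$ show that $\E_\tau[(v-x)\one\{M_i\le x\}]\le D_i$. On the event $\{M_i\le x<a_i\}$ we have $v-x\ge u_i$. Removing this event gives
\begin{equation}\label{eq:constraint}
\E_\tau[(v-x)\one\{W\le x\}]\le D_i-\E_\tau[u_i\one\{M_i\le x<a_i\}]\le K_\tau .
\end{equation}
By \eqref{eq:Z}, it follows that $K_\tau-\E_\tau Z_q\ge\E_\tau\sigma_q\ge0$. Define the slack
\[
S_\tau=\int_0^1(K_\tau-\E_\tau Z_q)\,dq+\E_\tau(W-m)^+,\qquad S=\E S_\tau .
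\]

Let $w(x)=V\big(g^{-1}(\min\{x,m\})\big)$ be the value that corresponds to the price $x$, and put $Y=g^{-1}(\min\{W,m\})$. Then $\sigma_q=(v-V(q))^+$ for $q>Y$ and $\sigma_q=(V(q)-v)^+$ for $q<Y$. Since $V$ is Lipschitz and maps onto $[0,1]$, we have $\int_0^1\sigma_q\,dq\ge c(v-V(Y))^2$. Therefore
\begin{equation}\label{eq:accuracy}
\E_\tau\big[(v-w(W))^2\big]\le CS_\tau .
\end{equation}

\begin{lemma}[Accounting]\label{lem:account}
Let $L_\tau=\int_{N^{-1/2}}^1\one\{K_\tau\le\eta\}\,d\eta/\eta$, which is at most $\frac12\log N$. Then
\[
R_\infty-R\le\E[u_i^+L_\tau]+\tfrac\varepsilon2\log N+C/N-S .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:identity}, $R_\infty-R=\E K_\tau-S+\int_0^1(1/q-1)\,\E Z_q\,dq$.

Let $p=\Pr(W\le g(N^{-1/2}))$. An event of probability $p$ carries expected value at least $\Phi(p)$, so averaging \eqref{eq:constraint} gives $\Phi(p)-pg(N^{-1/2})\le2/N$. Since $\Phi(p)=pg(p)$ and $g'\ge c$, this implies $p\le CN^{-1/2}$. For $q\le N^{-1/2}$ we have $\E Z_q\le d(q)p$, so these $q$ contribute at most $pg(N^{-1/2})\le C/N$ to the integral.

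For larger $q$, use $\E_\tau Z_q\le K_\tau$ when $K_\tau\le q$, and $Z_q\le d(q)\le Cq$ otherwise. These $q$ contribute at most $\E[K_\tau L_\tau]+C\E K_\tau$. Finally, $\E[K_\tau L_\tau]\le\E[u_i^+L_\tau]+\frac\varepsilon2\log N$.
\end{proof}

\begin{lemma}[Small rents imply diffuse beliefs]\label{lem:diffuse}
Let $J_\tau(y)=\E_\tau(y-v)^+$ and $\nu=K_\tau+S_\tau$. If $\nu$ is below a small constant, there is $\lambda\in[\frac14,\frac1{1-m}]$ such that $|J_\tau(y)-\lambda J(y)|\le C\nu^{1/4}$ for all $y\in[0,1]$.
\end{lemma}

\begin{proof}
Since $\E_\tau Z_q\le K_\tau$, we have $\int_0^1|\E_\tau Z_q|\,dq\le\nu$. Discard the quantile intervals of the atoms and substitute $q=F(y)$. For $y<1$, the event $\{W\le g(F(y))\}$ equals $\{w(W)\le y\}$. As the density is bounded below,
\[
\int_0^1\Big|\frac{J(y)}{F(y)}\Pr\nolimits_\tau(w(W)\le y)-J_\tau(y)\Big|\,dy\le C\nu .
\]
By \eqref{eq:accuracy}, the conditional cdfs of $w(W)$ and $v$ are within $C\sqrt\nu$ of each other in $L^1$. The latter cdf equals $J_\tau'$ almost everywhere, and $J/F\le1$. So $\rho=(J/F)J_\tau'-J_\tau$ satisfies $\int_0^1|\rho|\le C\sqrt\nu$.

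Now $(J_\tau/J)'=\rho F/J^2$ almost everywhere, and $F(y)/J(y)^2\le Cy^{-3}$. Put $\lambda=J_\tau(1)/J(1)=(1-\E_\tau v)/(1-m)$. Integrating from $y$ to $1$ gives $|J_\tau(y)-\lambda J(y)|\le C\sqrt\nu/y$. The left side is also at most $Cy$, hence at most $C\nu^{1/4}$.

It remains to bound $\lambda$ from below. At $x=(1+m)/2$, Markov's inequality gives $\Pr_\tau(W>x)\le CS_\tau$. Then \eqref{eq:constraint} gives $\E_\tau v\le x+C\nu$, so $\lambda\ge\frac12-C\nu\ge\frac14$.
\end{proof}

\begin{lemma}[Wins away from the atoms]\label{lem:wins}
There is a constant $\eta_0\in(0,1)$ such that, whenever $N^{-1/2}\le\eta\le\eta_0$,
\[
\E\big[u_i^+\one\{K_\tau\le\eta,\ v\notin\cA\}\big]\le C\eta^{1/80}(1/N+S).
\]
\end{lemma}

\begin{proof}
Put $\theta=\eta^{1/80}$ and $h=\theta^5=\eta^{1/16}$. Let $G$ be the set of points of $[0,1]$ at distance at least $3\theta$ from $\cA\cup\{0,1\}$. Cover the event in the lemma by four cases.

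\emph{Case 1: $S_\tau>\sqrt\eta$.} Here $\E_\tau u_i^+\le\eta\le\sqrt\eta\,S_\tau$, so the contribution is at most $\sqrt\eta\,S$.

\emph{Case 2: $|v-w(W)|>h$.} By \eqref{eq:share}, \eqref{eq:accuracy} and $1/N\le\eta^2$, the contribution is at most $CS/(Nh^2)\le C\theta S$.

\emph{Case 3: $|v-w(W)|\le h$ and $w(W)\notin G$.} Then $v$ is not an atom and lies within $4\theta$ of a fixed finite set. By \eqref{eq:share}, the contribution is at most $C\theta/N$.

\emph{Case 4: $S_\tau\le\sqrt\eta$, $|v-w(W)|\le h$ and $w(W)\in G$.} Lemma \ref{lem:diffuse} applies with error at most $C\eta^{1/8}=Ch^2$. For $y\in G$, there is no atom within $2h$ of $y$, so the second difference of $J$ at $y$ with step $2h$ is $O(h^2)$. Hence
\[
h\Pr\nolimits_\tau(|v-y|\le h)\le\E_\tau(2h-|v-y|)^+=J_\tau(y+2h)-2J_\tau(y)+J_\tau(y-2h)\le Ch^2 .
\]
Let $\pi_\tau=\Pr_\tau(w(a_i)\in G)$. A winner has $a_i=W$, so by \eqref{eq:ci} the contribution conditional on $\tau$ is at most
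\[
\Pr\nolimits_\tau\big(w(a_i)\in G,\ |v-w(a_i)|\le h\big)\le Ch\pi_\tau .
\]
On the other hand, $w(W)\ge w(a_i)$ always, and $J_\tau(\theta)\ge c\theta^2-C\theta^{10}$. For small $\eta_0$, \eqref{eq:accuracy}, \eqref{eq:ci} and Jensen's inequality give
\[
CS_\tau\ge\E_\tau\big[((w(a_i)-v)^+)^2\big]\ge\pi_\tau J_\tau(\theta)^2\ge c\,\pi_\tau\theta^4 .
\]
So the conditional contribution is at most $Ch\theta^{-4}S_\tau=C\theta S_\tau$. Averaging over $\tau$ completes the proof.
\end{proof}

\begin{lemma}[Rent at the atoms]\label{lem:atomrent}
$\E[(v-W)^+\one\{v\in\cA\}]\le A+C\sqrt S+C/N$.
\end{lemma}

\begin{proof}
Fix $z\in\cA$ and let $l=F(z-)>0$. I claim that, for every $q$,
\begin{equation}\label{eq:atomcdf}
\Pr(W\le g(q),\,v=z)\le\Pr(U\le q,\,v=z)+\Pr(\sigma_q>0)+C/N .
\end{equation}
If $q<l$, the event on the left implies $\sigma_q>0$. If $q\ge F(z)$, the claim is trivial. Otherwise $V(q)=z$, so $\Pr(W\le g(q),\,v<z)\ge l-\Pr(\sigma_q>0)$. Also $\E Z_q\le2/N$ and $d(q)\ge c$, so $\Pr(W\le g(q))\le q+C/N$. Subtracting proves the claim.

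When $\sigma_q$ is positive, it equals $|v-V(q)|$. With $v'$ an independent copy of $v$, for every $\delta>0$,
\[
\int_0^1\Pr(\sigma_q>0)\,dq\le S/\delta+\Pr(0<|v-v'|\le\delta)\le S/\delta+C\delta .
\]
The integral is therefore at most $C\sqrt S$. Finally,
\[
\E[(z-W)^+\one\{v=z\}]=\int_0^z\Pr(W\le x,\,v=z)\,dx .
\]
Bound the integrand by \eqref{eq:atomcdf} for $x=g(q)\le m$, and by $\Pr(v=z)$ for $x>m$. Since $g'\le C$, the integral is at most $\E[(z-g(U))\one\{v=z\}]+C\sqrt S+C/N$. Sum over $z$.
\end{proof}

To finish, split $\E[u_i^+L_\tau]$ according to whether $v$ is an atom. By \eqref{eq:share} and Lemma \ref{lem:atomrent}, the atoms contribute at most
\[
\frac{\log N}{2N}\big(A+C\sqrt S+C/N\big)\le\frac{A\log N}{2N}+\frac S2+\frac CN .
\]
For the other values, fix $\eta_1\le\eta_0$. In the integral defining $L_\tau$, use Lemma \ref{lem:wins} below $\eta_1$ and \eqref{eq:share} above it. The contribution is at most $C\eta_1^{1/80}(1/N+S)+\log(1/\eta_1)/N$. For a small enough constant $\eta_1$, this is at most $S/2+C/N$. Substituting both bounds into Lemma \ref{lem:account} cancels $S$ and proves the revenue bound. The last claim of the theorem follows from Lemma \ref{lem:bench}. \qed

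\subsection*{Proof of Proposition \ref{prop:strict}}

Let $\psi^*(q)=(\Phi(q)-K^*)^+/q$ and $H(v)=\psi^*(F(v))$. The function $H$ is continuous, is strictly increasing where it is positive, and satisfies $H(y)<y$ for $y>0$. I use two facts from \citet[Appendices A and B]{Zhang}.
\begin{enumerate}
\item[(i)] If no constant deviation is profitable, then $\frac1N\sum_i\E M_i\ge CRG_N$.
\item[(ii)] If $X\in[0,1]$ satisfies $\E[(v-x)\one\{X\le x\}]\le K^*$ for all $x$, then its quantile function is at least $\psi^*$.
\end{enumerate}

Suppose that a sequence of policy equilibria has revenue tending to $CRG_N$. By (i), $\E[W-M_i]\to0$ for every $i$. Pass to a subsequence along which $(v,W)$ converges in law to $(v,X)$ and $\E u_i\to K_i$. Then $\sum_iK_i=NK^*$. Constant deviations give $\E[(v-x)\one\{X\le x\}]\le\min_iK_i\le K^*$, first off the atoms of $X$ and then everywhere by right continuity. Since $\E X=\int\psi^*$, fact (ii) shows that $X$ has quantile function $\psi^*$.

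When $\Phi(q)>K^*$, the event $\{X\le\psi^*(q)\}$ thus has probability $q$ and carries expected value at most $K^*+q\psi^*(q)=\Phi(q)$. It must coincide with $\{F(v)\le q\}$ almost surely. Hence $X=H(v)$. Fix $0<x_1<x_2<H(1)$. The constant bid $x_1$ earns $K^*$ in the limit, so $K_i=K^*$ for all $i$.

Along a further subsequence, some buyer $i$ has $\Pr(a_i>x_2)\ge2\eta$ for a fixed $\eta>0$. The event $E=\{\Pr(a_i>x_2\mid s_i)\ge\eta\}$ is determined by $s_i$ and has probability at least $\eta$. For $x'<x_2$, \eqref{eq:ci} gives
\[
\eta\Pr(E,\ H(v)<x')\le\Pr(W>x_2,\ H(v)<x')\to0 .
\]
Pass to a limit of the laws of $(v,W,\one_E)$. In the limit, $\Pr(E)\ge\eta$ and $H(v)\ge x_2$ on $E$. Let $y$ be the essential infimum of $v$ on $E$, and choose $x\in(H(y),y)$. The policy that bids $x$ on $E$ and $x_1$ elsewhere has limiting payoff
\[
K^*+\E[(v-x)\one\{H(v)\le x\}\one_E]>K^* .
\]
This contradicts $K_i=K^*$. \qed

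\section{Proofs for Section \ref{sec:upper}}\label{app:upper}

Throughout this appendix $N$ is large. The first two constructions share a price schedule. Given $\kappa\in\{A,B\}$ with $\kappa>0$, put $K=(\kappa-N^{-1/2})/N$. Define $q_0\asymp N^{-1/2}$ by $\Phi(q_0)=K$. For a constant $\gamma>0$ chosen below, let
\[
\psi(q)=g(q)-\frac Kq+\frac\gamma N,\qquad q\in[q_0,1].
\]
Then $\psi(q_0)=\gamma/N$, $\psi(1)<1$, and
\begin{equation}\label{eq:psi}
d(q)\le q\psi'(q)=V(q)-\psi(q)+\gamma/N\le V(q).
\end{equation}
In particular $0<\psi'\le C$. If a map $Q:[0,1]\to[q_0,1]$ satisfies $Q(u)\le\max\{u,q_0\}+1/N$, then \eqref{eq:Rexp} gives
\begin{equation}\label{eq:target}
\E\psi(Q(U))\le\mathcal R(K)+O(1/N)=R_\infty-\kappa\,\frac{\log N}{2N}+O(1/N).
\end{equation}

\begin{lemma}[Uninformed deviations]\label{lem:crowd}
For every $C_1$ there is $\gamma$ such that the following holds for large $N$. If $t\in[q_0,1]$, $x\ge\psi(t)$, and $\chi:[0,t]\to[0,1]$ satisfies $1-\chi(u)\le C_1\log(e/u)/N$, then $\int_0^t(V(u)-x)\chi(u)\,du\le K$.
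\end{lemma}

\begin{proof}
The integral is at most
\[
\Phi(t)-t\psi(t)+\psi(t)\int_0^t(1-\chi)\ \le\ K-\frac tN\Big(\gamma-C_1\psi(t)\log\frac{e^2}t\Big).
\]
For large $N$ we have $\gamma/N\le q_0$, so $\psi(t)\le g(t)+t$. It suffices to take $\gamma=C_1\sup_t\,(g(t)+t)\log(e^2/t)$, which is finite.
\end{proof}

In both applications $C_1$ does not depend on $\gamma$. Moreover, at each atom of the price, an uninformed deviator ties with an almost surely constant number of rivals. The payoff at such a bid is then a convex combination of the payoff from winning all ties and its left limit. So I may assume that uninformed deviators win all ties.

\subsection*{Proof of Theorem \ref{thm:atoms}}

Theorem \ref{thm:lower} is the lower bound. If $A=0$, Lemma \ref{lem:two} is the upper bound. So let $\kappa=A>0$.

\paragraph{Step 1: the play.}
Partition $(q_0,1]$ into finitely many \emph{bands} $b=(l,r]$. Each interval $(F(z-),F(z)]$ with $z\in\cA$ is an \emph{atom band}. The remainder is cut into \emph{cells} of length at most $1/N$. Let $n=\lfloor(N-1)/2\rfloor$.

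For each band, the seed contains a slot $j_b$, uniform on $\mathbb Z_n$, and a level $T_b$. These are all independent. For an atom band, $T_b$ is uniform on the band. For a cell, $T_b\in\{q_0\}\cup(l,r]$ and
\[
\Pr(T_b\le t)=\big(\max\{t,l\}/r\big)^2,\qquad q_0\le t\le r .
\]

The information structure draws, independently, the quantile $U$, a uniform ranking $k_1,\dots,k_N$ of the buyers, and a uniform $\zeta_b\in\mathbb Z_n$ for each band. There are three cases.
\begin{itemize}
\item If $U\le q_0$, no band is \emph{active}. Put $Y=q_0$.
\item If $U$ lies in an atom band $b$, only that band is active. Put $Y=T_b$.
\item If $U$ lies in a cell $(l,r]$, that cell and all lower bands are active. Put $Y=r$. The buyer of rank $N$ is the \emph{insider}, is told the cell, and bids $\psi(r)$.
\end{itemize}
Every other buyer is an \emph{outsider}. An outsider's signal is the vector
\[
s_{ib}=\zeta_b+k_i\one\{b\text{ is active}\}\pmod n .
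\]
The outsider \emph{enters} band $b$ if $s_{ib}=j_b$, and bids $\psi$ of the highest level among the bands entered, or $\psi(q_0)$ if there is none.

\paragraph{Step 2: revenue.}
An active band is always entered by at least two outsiders. An inactive band is entered by all outsiders with probability $1/n$ and by none otherwise, independently across bands. Let $X$ be the maximum of $q_0$ and the levels of the inactive bands entered. Then $W=\psi(\max\{X,Y\})$. Using $1-y^2\le2\log(1/y)$, for $t\ge q_0$,
\begin{equation}\label{eq:misfire}
\Pr(X>t\mid U,Y,k)\le\frac1n\sum_b\Pr(T_b>t)\le\frac{|\cA|+2\log(1/t)}n\le\frac{C\log(e/t)}N .
\end{equation}
Let $Q(u)$ equal $q_0$ on $[0,q_0]$, $u$ on atom bands, and the right endpoint on cells. Then $(v,Y)$ has the law of $(V(U),Q(U))$. Hence
\[
R\le\E\psi(Q(U))+\int_{q_0}^1\psi'(t)\Pr(X>t)\,dt\le R_\infty-A\,\frac{\log N}{2N}+O(1/N).
\]

\paragraph{Step 3: outsiders.}
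The bids are determined by $U$, $k$, the levels, and the differences $\zeta_b-j_b$. The vector $\zeta$ is uniform and independent of all these. Thus, conditional on the event $O_i$ that $i$ is an outsider, $s_i$ is independent of $(v,a)$. It suffices to compare payoffs on $O_i$.

When $X=q_0$, an outsider wins exactly when $U$ is not in a cell, and pays $\psi(Y)$. By symmetry and \eqref{eq:misfire},
\begin{align*}
N\,\E[u_i\one_{O_i}]&\ge\E[(v-\psi(Y))\one\{U\text{ is not in a cell}\}]-2\Pr(X>q_0)\\
&\ge A-O(\log N/N)\ \ge\ NK .
\end{align*}

An outsider's highest competing bid is always $W$. A deviation below $\psi(q_0)$ loses. For any other deviation $x$, let $t$ be the largest point of $[q_0,1]$ with $\psi(t)\le x$. Write $\{Q\le t\}=[0,t']$, so that $q_0\le t'\le t$. The deviation earns $\int_0^{t'}(V(u)-x)\chi(u)\,du$ on $O_i$, where $\chi(u)=\Pr(X\le t,\,O_i\mid U=u)$ is constant on each band. By \eqref{eq:misfire}, $1-\chi(u)\le C_1\log(e/u)/N$ for $u\le t'$. Lemma \ref{lem:crowd} bounds the deviation payoff by $K$.

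\paragraph{Step 4: the insider.}
Condition on the cell $(l,r]$. The value is then independent of the bids, and its mean $\hat v$ lies in $[V(r)-C/N,V(r)]$. Let $\Pi(t)$ be the probability that all outsiders bid at most $\psi(t)$:
\[
\Pi(t)=\prod_{b\text{ active}}\Pr(T_b\le t)\prod_{b\text{ inactive}}\Big(1-\tfrac1n\Pr(T_b>t)\Big).
\]
This function is continuous and piecewise smooth on $[q_0,1]$, and locally only the factor of the band containing $t$ varies. A bid $\psi(t)$ with $t>q_0$ earns $P(t)=(\hat v-\psi(t))\Pi(t)$.

For $t<r$, the varying factor has elasticity $2$ on a cell, and elasticity $t/(t-l')\ge1/(1-l')$ on an atom band with left endpoint $l'$. So $t\Pi'\ge(1+c)\Pi$. By \eqref{eq:psi} and $d(t)\ge cN^{-1/2}$,
\[
\hat v-\psi(t)\ge t\psi'(t)-O(1/N)\ge\big(1-O(N^{-1/2})\big)\,t\psi'(t).
\]
Hence $P\ge0$ and $P'\ge0$ below $r$. For $t>r$ we have $0\le t\Pi'\le C\Pi/N$ and $\hat v-\psi(t)\le t\psi'(t)$, so $P'\le0$. Bids at or below $\psi(q_0)$ earn at most $P(q_0)$, and bids above $\psi(1)$ earn less than $P(1)$. So $\psi(r)$ is optimal, and the play is a signalwise equilibrium. \qed

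\subsection*{Proof of Theorem \ref{thm:policy}}

Take $\kappa=B$. By Lemma \ref{lem:bench}, it suffices to construct a policy equilibrium whose revenue satisfies the bound in \eqref{eq:target}.

\paragraph{Step 1: the play.}
Cut all of $(q_0,1]$ into finitely many cells of length at most $1/N$. Write $I_q$ for the cell with right endpoint $q$. Let $Q=q$ on $I_q$ and $Q=q_0$ on $[0,q_0]$. The seed is a fair bit. A signal is either \emph{null} or a pair $(q,j)$ with $j\in\{0,1\}$. A buyer with the null signal bids $\psi(q_0)$. A buyer with signal $(q,j)$ bids $\psi(q)$ if the seed equals $j$, and $\min\{g(q/2),\psi(q)\}$ otherwise.

Fix a large constant $\Lambda$. Given $U$, for each endpoint $q\ge2U$, the state is a \emph{$q$-decoy} with probability $2\Lambda|I_q|/(Nq)$, and these events are mutually exclusive. Every such $I_q$ lies in $[\max\{U,q_0\},1]$, so the probabilities sum to at most
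\[
\frac{2\Lambda}N\log\frac1{\max\{U,q_0\}}<1 .
\]
In a $q$-decoy, all buyers receive $(q,j)$ with the same fair bit $j$. The other states are \emph{genuine}. In a genuine state with $U\in I_q$, two random buyers receive $(q,0)$, two others receive $(q,1)$, and the rest receive the null signal. In a genuine state with $U\le q_0$, all signals are null.

A $q$-decoy has probability $\Lambda|I_q|/N$. Conditional on it, the value has mean $g(q/2)$ and is independent of the bids. In genuine states, the price and every buyer's highest competing bid equal $\psi(Q(U))$. So $R\le\E\psi(Q(U))+\Lambda/N$, as required. For large $N$ this is below $R_\infty$, and symmetry gives $\E u_i=(m-R)/N\ge B/N$.

\paragraph{Step 2: deviations.}
I bound the contribution of each kind of signal to $\E D_i$.

The probability $\chi(u)$ of the null signal given $U=u$ satisfies $1-\chi(u)\le(4+2\Lambda\log(1/u))/N$. A null deviator who wins at all wins on a set $\{U\le t\}$, with a bid of at least $\psi(t)$. By Lemma \ref{lem:crowd}, this signal contributes at most $K$.

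Signals $(q,j)$ with $q\le N^{-1/3}$ have total probability $O(N^{-4/3})$ and imply $v\le CN^{-1/3}$. They contribute at most $O(N^{-5/3})$.

Now let $q>N^{-1/3}$. Then $\psi(q)-g(q/2)\ge g(q)-g(q/2)-K/q\ge cq$, with $c$ independent of $\gamma$ and $\Lambda$. Given $(q,j)$, the odds of a genuine state against a decoy are at most $4:\Lambda$. A bid below $\psi(q)$ loses in genuine states, and it wins a decoy only if it is at least the mean value $g(q/2)$. So it earns at most zero. A bid of at least $\psi(q)$ earns at most $V(q)$ in a genuine state. It wins a decoy with probability at least $\frac12$, at an expected loss of at least $cq$. Choose $\Lambda$ so that $4V(q)\le\Lambda cq/2$ for all $q$. Then $D_i\le0$ at these signals.

In total, $\E D_i\le K+O(N^{-5/3})\le B/N\le\E u_i$. \qed

\subsection*{Proof of Proposition \ref{prop:example}}

For $p\in(0,\frac1{10})$, let $\mu_0$ put mass $1-2p$ on $\frac12$ and mass $2p$ on $1$. I first choose $p$ small, then a prior $\mu$ with a continuous positive density that is weakly close to $\mu_0$, and then $N$ large. As $\mu\to\mu_0$, the quantile functions converge boundedly almost everywhere, and uniformly on $[1-p,1]$. Below, $o(1)$ refers to this limit, and the constants in $O(p^2)$ are absolute.

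\paragraph{Step 1: the play.}
There are three kinds of states.
\begin{itemize}
\item If $U\le1-2p$, then with probability $8/N$ the state is a decoy. All buyers receive the same $(q,j)$, where $q$ is uniform on $(1-p,1]$ and $j$ is a fair bit.
\item In the other states with $U\le1-p$, two random buyers are told that this event has occurred. They play the equilibrium of Lemma \ref{lem:two} for the conditional prior.
\item If $U>1-p$, two random buyers receive $(U,0)$ and two others receive $(U,1)$.
\end{itemize}
All remaining buyers receive a null signal and bid zero. Given $U=u$, the null signal has probability
\[
\chi(u)=\begin{cases}(1-8/N)(1-2/N),&u\le1-2p,\\ 1-2/N,&1-2p<u\le1-p,\\ 1-4/N,&u>1-p.\end{cases}
\]
Let $b(q)=\int_0^qV\chi\big/\int_0^q\chi$ and $\delta=p/20$. The seed consists of a fair bit and an independent $\xi\in[0,\frac12-\delta]$ with cdf $\delta/(\frac12-x)$, a distribution of the kind used by \citet{FLN}. Its mean is $\frac12-\delta-\delta\log\frac1{2\delta}$. A buyer with signal $(q,j)$ bids $b(q)$ if the bit equals $j$, and $\xi$ otherwise. Outside the decoys, the price is $b(U)$.

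\paragraph{Step 2: equilibrium.}
A null buyer earns zero by obeying, zero from every bid $b(q)$, and less from higher bids. The two informed buyers are covered by Lemma \ref{lem:two}.

Given $(q,j)$, the odds of a genuine state against a decoy are $1:\Gamma$, where $\Gamma=2(1-2p)/p$. The mean value in a decoy is $v_L=g(1-2p)$. As $N\to\infty$ and $\mu\to\mu_0$, we have $v_L\to\frac12$ and $V(q)\to1$, while $b(q)$ tends to a point of $[\frac12+\frac p2,\frac12+p]$, uniformly in $q\in(1-p,1]$. Multiply conditional payoffs by $1+\Gamma$.
\begin{itemize}
\item Obeying earns at least $\frac14(V(q)-b(q))-\Gamma/N$. The limit is at least $\frac14(\frac12-p)>\frac1{10}$.
\item A bid $x<b(q)$ wins only decoys and earns at most $\Gamma(v_L-x)^+\Pr(\xi\le x)\le\Gamma(\delta+|v_L-\frac12|)$. The limit is below $\frac1{10}$.
\item A bid above $b(q)$ earns at most $V(q)-b(q)-\Gamma(b(q)-v_L)$. The limit is at most $\frac12-(1-2p)<0$.
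\item The bid $b(q)$ wins with probability at most $\frac12$ in a genuine state and at least $\frac12$ in a decoy. It earns at most half of the preceding bound.
\end{itemize}
So the play is a signalwise equilibrium when $\mu$ is close to $\mu_0$ and $N$ is large.

\paragraph{Step 3: revenue.}
Write $L(u)=\log(1/u)$. We have $b(q)-g(q)=\int_0^q(V-g(q))(\chi-1)\big/\int_0^q\chi$ and $|\chi-1|\le10/N$. Also $\int_0^q|V-g(q)|\le2\int_0^q|V-\frac12|$. Therefore
\[
\int_0^1|b-g|\le\frac{20}{N-10}\int_0^1|V-\tfrac12|\,L,\qquad\text{where}\quad\int_0^1|V-\tfrac12|\,L=O(p^2)+o(1).
\]
Decoys have probability $8(1-2p)/N$. In the limit, they replace an average price of $\frac12$ by one of at most $\frac12\E\xi+\frac12(\frac12+p)$. Hence
\[
\liminf_NN(R_\infty-R)\ \ge\ 4(1-2p)\Big(\frac p{20}\log\frac{10}p-p\Big)-O(p^2)-o(1).
\]
Expanding \eqref{eq:bbm} and using $R_\infty=\int_0^1VL$ gives
\[
\lim_NN(R_\infty-RG_N)=\int_0^1V\Big(L-\frac{L^2}2\Big)=\int_0^1\Big(V-\frac12\Big)\Big(L-\frac{L^2}2\Big)=O(p^2)+o(1).
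\]
For small $p$ the term of order $p\log(1/p)$ dominates. Thus $\liminf_NN(RG_N-R)>0$ for $\mu$ close enough to $\mu_0$, and $SRG_N\le R$ completes the proof. \qed

\end{document}
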